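# Antenna Selection by GLSE Precoding under a Spectral Mask: A Logarithmic Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Least-Square-Error (GLSE) precoders are predicted to save 41% to 54% of the active antennas in a massive MIMO downlink by reselecting them at every symbol. We determine how much of such a saving any precoder can keep when the antennas are switched in continuous time and only a fraction $\varepsilon$ of the power may leave a band with excess bandwidth $\beta>0$. We assume i.i.d. flat Rayleigh fading, Gaussian data, a binding power constraint and frames of at least $\log^4(1/\varepsilon)$ symbols, and we let $\varepsilon\downarrow0$ after the large-system limit. No precoder with a fraction $\eta$ of active antennas outperforms random selection of a fraction $\eta+(1+o(1))G$, where

$$G=\frac{\pi^2\,\Gamma(\eta)}{2\log(1+2/\beta)\,\log(1/\varepsilon)}$$

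and $\Gamma$ is explicit. A computationally efficient precoder attains asymptotically the fraction $\rho^2/(\rho+p)^2$ of this gain, where $p$ is the power per antenna and $\rho$ the power control factor. The best possible saving is thus of order $1/\log(1/\varepsilon)$, and the two constants meet as $p/\rho\downarrow0$.

## I. Introduction

Radio Frequency (RF) chains account for much of the cost of a large array, and Transmit Antenna Selection (TAS) reduces their number. Bereyhi, Sedaghat, Müller and Fischer [1] merged TAS with precoding by adding a sparsity penalty to a least-squares objective. In their replica analysis, an $\ell_0$-penalized precoder with 30% active antennas performs like Regularized Zero Forcing (RZF) on about 65% randomly chosen antennas. With the $\ell_1$ penalty the figure is 51%. Ma et al. [2] later analyzed the $\ell_1$ precoder rigorously in a real-valued model and showed that thresholding can improve it.

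### A. Antenna Selection in Continuous Time

Both studies count the nonzero samples of a discrete-time signal. An RF chain, however, is released only while the *waveform* on its antenna is zero, and a nonzero band-limited waveform cannot vanish on a set of positive measure. Switching therefore causes out-of-band radiation. A block-wise extension of GLSE precoding is proposed in [1, Appendix D] to slow the switching down, and the effect of this grouping is left for future work. We ask how much gain the best such extension can retain under a spectral mask.

The conflict between switching and band limitation is known from spatial modulation. Ishibashi and Sugiura [3] pointed it out, and Gäde et al. [4] compared spatial modulation with TAS under a mask. These works evaluate particular pulses. We know of no earlier bound on the selection gain that holds for all waveforms.

### Contributions and Analytic Tools

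In the setting of Section II, we prove a lower bound on the distortion of every precoder and construct a precoder whose gain has the same order. The replica method is not used.

The main step is a count of lost degrees of freedom. To first order, each on/off transition between long periods costs $\log(1+2/\beta)\log(1/\varepsilon)/(2\pi^2)$ symbols, and fragmenting the zero set does not lower this cost. Landau and Widom [5] counted degrees of freedom for a fixed union of intervals at fixed accuracy. Here the accuracy is exponentially fine, and the zero set is an arbitrary measurable set that depends on the data.

We use several existing ideas:

- Smallness is propagated by polynomial inequalities, as in Kovrijkine [6].
- Extremal subharmonic majorants go back to Akhiezer and Levin; see [7].
- Lemma 3 is a random-walk form of the truncated-variation asymptotics of Łochowski and Miłoś [8].
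- Traces like those in Lemma 4 occur for subsampled ridge regression [9].
- Lemma 5 follows the comparison method of Chatterjee [10] and of Nourdin, Peccati and Viens [11].

### Notations

Logarithms are natural, $[B]=\{1,\dots,B\}$, and $\mathrm{sinc}\,t=\sin(\pi t)/(\pi t)$. We write $\langle f,g\rangle=\int f\bar g$ and $\hat f(\xi)=\int f(t)e^{-i\xi t}dt$. The matrix $\mathbf H_A$ consists of the columns $\mathbf h_n$, $n\in A$, of $\mathbf H$. For $\sigma\in\mathbb R^B$, let $\mathrm{TV}(\sigma)=\sum_{b=1}^B|\sigma_{b+1}-\sigma_b|$ with $\sigma_{B+1}=\sigma_1$.

## II. Problem Formulation

A base station with $N$ antennas serves $K$ users, where $K/N\to\alpha\in(0,\infty)$. The channel $\mathbf H\in\mathbb C^{K\times N}$ has i.i.d. $\mathcal{CN}(0,1/N)$ entries and is constant over a frame of $B$ symbols. The data $\mathbf s_1,\dots,\mathbf s_B$ are i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf I_K)$ and independent of $\mathbf H$.

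The symbol period is one, so the signal band is $|\xi|\le\pi$. Fix $\eta\in(0,1)$ and $\rho,p,\beta>0$. Let $\mathsf P$ be the projection onto the frequencies $|\xi|>\Omega:=\pi(1+\beta)$.

**Definition 1 (Admissible precoders):** A precoder maps $(\mathbf H,\mathbf s_1,\dots,\mathbf s_B)$ measurably to waveforms $x_1,\dots,x_N\in L^2(\mathbb R)$. It is admissible if

- (a) $\mathbb E\sum_n\|x_n\|^2\le pNB$;
- (b) $\mathbb E\sum_n\|\mathsf Px_n\|^2\le\varepsilon pNB$;
- (c) at almost every time $t$, at most $\eta N$ of the values $x_n(t)$ are nonzero.

Here $x_n$ is the radiated waveform, so no band-limiting filter follows the switch. The users apply matched filters. With $\mathbf x_b=(\langle x_n,\mathrm{sinc}(\cdot-b)\rangle)_{n\in[N]}$, the distortion of [1] becomes

$$\mathcal D=\frac1{KB}\,\mathbb E\sum_{b=1}^B\|\mathbf H\mathbf x_b-\sqrt\rho\,\mathbf s_b\|^2 .$$

Its infimum over admissible precoders is denoted by $\mathcal D_N^\star$.

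### The Reference Scheme

As in [1], the benchmark is RZF with power $p$ on $\kappa N$ randomly chosen antennas. With sinc pulses it meets every mask. We assume throughout that

$$\gamma:=\frac p{\rho+p}<\min\Big\{\frac\eta\alpha,\frac\alpha\eta\Big\}.\tag{1}$$

This says that the RZF regularizer at $\kappa=\eta$ is positive, so that the power constraint binds. For $\kappa$ near $\eta$, the benchmark has the asymptotic distortion (see Section IV-A)

$$\mathcal D_0(\kappa)=\big(\sqrt{\rho+p}-\sqrt{p\kappa/\alpha}\big)^2 .$$

For the values $\rho=1$, $p=0.5$, $\eta=0.3$ used in [1], condition (1) reads $0.1<\alpha<0.9$. The replica symmetric equations of [1] for the $\ell_0$ penalty solve to $\mathcal D_0(\eta+\eta\log(1/\eta))$. The predicted discrete-time gain is therefore $\eta\log(1/\eta)$.

## III. Asymptotics of Selection under a Mask

Define $L=\log(1/\varepsilon)$ and

$$\ell=\frac{L}{2\pi^2}\log\Big(1+\frac2\beta\Big),\qquad \Gamma(\eta)=\min_{u\in\mathbb R}\Big\{\eta u+\frac u{e^u-1}\Big\},\qquad G=\frac{\Gamma(\eta)}{4\ell}.$$

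The function $\Gamma$ is positive on $(0,1)$, with $\Gamma(1/2)=1$.

### A. The Lower Bound

**Proposition 1:** Assume (1). For every $\delta>0$ there is $\varepsilon_0>0$ such that, for all $\varepsilon<\varepsilon_0$ and $B\ge L^4$,

$$\liminf_{N\to\infty}\mathcal D_N^\star\ \ge\ \mathcal D_0\big(\eta+(1+\delta)G\big).$$

**Proof:** See Section IV-C.

### B. An Order-Optimal Precoder

**Proposition 2:** Assume (1). For every $\delta\in(0,1)$ there is $\varepsilon_0>0$ such that, for all $\varepsilon<\varepsilon_0$ and $B\ge L^4$,

$$\limsup_{N\to\infty}\mathcal D_N^\star\ \le\ \mathcal D_0\big(\eta+(1-\delta)(1-\gamma)^2G\big).$$

The bound is attained with one two-state dynamic program per antenna, $B$ RZF solves and a precomputed table of pulses. On average, each antenna is switched $O(L^{-2})$ times per symbol.

**Proof:** See Section IV-D.

### C. Discussions on the Bounds

The largest relative saving over random TAS lies between $((1-\gamma)^2-o(1))G/\eta$ and $(1+o(1))G/\eta$. Its order is thus the reciprocal of the out-of-band attenuation in decibels. No choice of penalty, no longer frame and no amount of computation preserves a fixed percentage as the mask tightens.

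The law comes from a balance of two effects. Switching $\varsigma$ times per symbol yields a selection gain of order $\sqrt\varsigma$ and loses a fraction $\ell\varsigma$ of the degrees of freedom. The best rate is of order $\ell^{-2}$.

**Remark 1:** For $\alpha<\eta$, condition (1) gives $(1-\gamma)^2>(1-\alpha/\eta)^2$. The two constants therefore meet when there are many more RF chains than users. At fixed $\gamma$ we do not determine the exact constant.

**Remark 2:** For $\eta=0.3$ and $\beta=0.22$ one finds $G\approx8.1/A$, where $A$ is the attenuation in dB. The discrete-time prediction is $0.36$. The slow decay suggests that a useful gain remains at practical masks, but the propositions are asymptotic and certify no value at a given $\varepsilon$.

## IV. Large-System Analysis

Fix an auxiliary $\delta\in(0,\min\{\beta,1\}/10)$. Positive constants $C,c$ depend only on $\alpha,\eta,\rho,p,\beta,\delta$, and $L$ is large. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $L\to\infty$, uniformly in $B\ge L^4$. The symbol $o_N(\cdot)$ refers to $N\to\infty$ at fixed $L$ and $B$. We abbreviate $o(NB/L)+o_N(N)$ by $o_\star$.

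### A. Constants and Time-Frequency Atoms

Set

$$r=1-\sqrt{\gamma\eta/\alpha},\qquad\lambda=\frac{\eta r}{1-r}-\alpha r,\qquad\theta=\frac{\alpha r^2}{\lambda+\alpha r^2}.$$

These are positive by (1). Let $r(\kappa)\in(0,1]$ solve $\kappa=\lambda(1/r(\kappa)-1)+\alpha(1-r(\kappa))$. This function is strongly convex on $[0,1]$, and $r(\eta)=r$. Direct calculation gives

$$r'(\eta)=-\frac\theta\alpha,\quad \gamma=\frac{\alpha r(1-r)}{\lambda+\alpha r},\quad \alpha\rho\,\partial_\lambda r(\eta)=p,\quad\mathcal D_0(\eta)=\rho r-\frac{\lambda p}\alpha,\quad\mathcal D_0'(\eta)=-\frac{\rho\theta}\alpha.\tag{2}$$

Let $\mathbf R_A=(\mathbf I+\mathbf H_A\mathbf H_A^{\mathsf H}/\lambda)^{-1}$. The minimum of $\|\mathbf H\mathbf c-\sqrt\rho\,\mathbf s\|^2+\lambda\|\mathbf c\|^2$ over vectors supported on $A$ is $\rho\,\mathbf s^{\mathsf H}\mathbf R_A\mathbf s$. Its $\lambda$-derivative is the energy of the minimizer. Together with (2) and Lemma 4, this confirms the formula for $\mathcal D_0$.

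Let $d=\lceil\sqrt L\rceil$ and $\Delta=d\lceil L^{0.45}\rceil$. Starting at $1/2$, partition $\mathbb R$ into *slots* of length $d$ and *cells* of length $\Delta$. We may assume that $\Delta$ divides $B$, since dropping the remaining symbols, or leaving them unserved, changes the bounds by $O(L^{-3})$. The frame is $[1/2,B+1/2]$.

If $b$ is the $q$-th integer of its slot, define the *atom*

$$\psi_b(t)=d^{-1/2}\sum_{j\text{ in the slot}}e^{i\xi_bj}\,\mathrm{sinc}(t-j),\qquad\xi_b=-\pi+2\pi q/d .$$

The atoms are orthonormal, have spectrum in $[-\pi,\pi]$, and satisfy

$$\int_{|t-b|>R}|\psi_b|^2\le\frac{Cd}R,\qquad|\hat\psi_b(\xi)|^2\le\frac{\pi^2}{d\,(|\xi|-|\xi_b|)^2}.\tag{3}$$

This change of basis is unitary and preserves the law of the data. From now on we therefore take $\mathbf x_b=(\langle x_n,\psi_b\rangle)_n$.

### B. Auxiliary Results

The following lemmas are proved in the appendices. Write $\|x\|_\varepsilon^2=\|x\|^2+\varepsilon^{-1}\|\mathsf Px\|^2$. Let $T(x)$ be the measure of the part of the frame on which $x\ne0$, and put

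$$\ell_-=(1-5\delta)\frac L{2\pi^2}\log\Big(1+\frac2{\beta+\delta}\Big).$$

The first lemma reduces arbitrary waveforms to finitely many patterns. In a pattern, $a$ marks the usable atoms and $\sigma$ is a coarse on/off profile.

**Lemma 1 (Cost of a transition):** There is a deterministic family $\mathcal P$ of at most $3^{B/\Delta}$ patterns. Each carries an integer $k\ge0$, vectors $a\in\{0,1\}^B$ and $\sigma\in[0,1]^B$, and a matrix $\mathbf 0\preceq\mathbf Q\preceq\mathbf I_B$, such that

$$\sum_{\mathcal P}e^{-L^{0.1}k}\le e^{BL^{-3}},\tag{4}$$

$$\sum_{b:\,a_b=0}Q_{bb}\le o(\Delta)k+CBL^{-2},\qquad\sum_b|a_b-\sigma_b|\le L^{1.1}k+CBL^{-2}.\tag{5}$$

Every $x\in L^2(\mathbb R)$ has a pattern for which

$$T(x)\ge\sum_ba_b+\ell_-\mathrm{TV}(\sigma)+\delta\Delta k-CBL^{-2},\tag{6}$$

$$2\,\mathrm{Re}\sum_b\bar z_b\langle x,\psi_b\rangle\le\mathbf z^{\mathsf H}\mathbf Q\mathbf z+\|x\|^2+L^{-2}\|x\|_\varepsilon^2\quad\text{for all }\mathbf z\in\mathbb C^B.\tag{7}$$

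For the opposite direction, put $\Omega_1=\Omega-\pi\delta$, $h_1=(1+\delta)L/2$ and

$$\tau(\xi)=\frac{2h_1\Omega_1}{\pi(\Omega_1^2-\xi^2)},\qquad\ell_+=\frac1{2\pi}\int_{-\pi}^\pi\tau+\delta L=\frac{h_1}{\pi^2}\log\Big(1+\frac2{\beta-\delta}\Big)+\delta L .$$

Both $\ell_-/\ell$ and $\ell_+/\ell$ tend to one as $\delta\downarrow0$. For an interval $I$, let

$$E_b(I)=\min_{f\in L^2(I)}\ \|f-\psi_b\|^2+\varepsilon^{-1}\|\mathsf Pf\|^2 .\tag{8}$$

By optimality, the minimizer $\varphi$ satisfies $\|\varphi\|_\varepsilon^2=\langle\varphi,\psi_b\rangle=1-E_b(I)$.

**Lemma 2 (Pulse synthesis):** There is a constant $C_1$ with the following property. If $|I|\ge C_1L$, $b\in I$, and the distance $R$ from $b$ to the nearer end of $I$ is at least $\tau(\xi_b)+\delta L$, then $E_b(I)\le C\sqrt L/R+L^{-2}$.

**Lemma 3 (Optimal switching):** Let $X_b$ be i.i.d., either standard real Gaussian or centered unit exponential, and let

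$$\Lambda(l,m)=\frac1B\,\mathbb E\max_{\sigma\in[0,1]^B}\Big\{\sum_b\sigma_b(X_b-m)-l\,\mathrm{TV}(\sigma)\Big\}.$$

The maximum is attained on $\{0,1\}^B$. For fixed $u$, we have $4l\,\Lambda(l,u/(4l))\to u/(e^u-1)$ as $l\to\infty$ and $B/l^2\to\infty$.

**Lemma 4 (Uniform traces):** With probability tending to one, $\mathrm{Tr}\,\mathbf R_A=Kr(|A|/N)+o_N(N)$ for all $A\subseteq[N]$, and

$$\mathrm{Tr}(\mathbf R_A-\mathbf R_{A'})^2\le\theta^2|A\triangle A'|+o_N(N)\quad\text{whenever }|A|=|A'|=\lfloor\eta N\rfloor .$$

**Lemma 5 (Comparison):** Let $\mathbf s$ be standard complex Gaussian, and let $\Xi_j=\mathbf s^{\mathsf H}\mathbf M_j\mathbf s-\mathrm{Tr}\,\mathbf M_j$ for finitely many Hermitian $\mathbf M_j$. Let $W$ be a centered real Gaussian vector, and let $F(w)=\mu^{-1}\log\sum_je^{\mu(w_j+c_j)}$ with $\mu>0$ and real $c_j$. Then

$$\mathbb EF(\Xi)\le\mathbb EF(W)+\frac\mu4\,\mathbb E\max_{j,j'}\big\{\|(\mathbf M_j-\mathbf M_{j'})\mathbf s\|^2-\mathbb E(W_j-W_{j'})^2\big\}.$$

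We also use the elementary bound

$$\log\mathbb E\exp\{\mu(\mathbf s^{\mathsf H}\mathbf M\mathbf s-\mathrm{Tr}\,\mathbf M)\}\le\mu^2\,\mathrm{Tr}\,\mathbf M^2\qquad\text{for }\mu\|\mathbf M\|\le1/2 .\tag{9}$$

### C. Deriving the Lower Bound

For an admissible precoder, let

$$\mathcal L=\sum_b\|\mathbf H\mathbf x_b-\sqrt\rho\,\mathbf s_b\|^2+\lambda\sum_n\big(\|x_n\|^2+L^{-2}\|x_n\|_\varepsilon^2\big).$$

Constraints (a) and (b) give $\mathbb E\mathcal L\le KB\mathcal D+\lambda pNB+o_\star$. Fix a channel that satisfies Lemma 4, $\|\mathbf H\|\le C$ and $\min_n\|\mathbf h_n\|^2\ge\alpha/2$. The remaining channels have vanishing probability and can be discarded, because $\mathcal L\ge0$.

*Reduction to patterns.* Give each antenna its pattern from Lemma 1. Put

$$A_b=\{n:a_{n,b}=1\},\qquad\eta_b=|A_b|/N,\qquad\mathbf z_n=(\mathbf h_n^{\mathsf H}\mathbf R_{A_b}\mathbf s_b)_{b\in[B]}.$$

Use $\|\mathbf v\|^2\ge2\,\mathrm{Re}\,\mathbf y^{\mathsf H}\mathbf v-\|\mathbf y\|^2$ with $\mathbf v=\sqrt\rho\,\mathbf s_b-\mathbf H\mathbf x_b$ and $\mathbf y=\sqrt\rho\,\mathbf R_{A_b}\mathbf s_b$. Then apply (7) to $\sqrt\rho\,\mathbf z_n/\lambda$. Since $\mathbf R_A\mathbf H_A\mathbf H_A^{\mathsf H}\mathbf R_A=\lambda(\mathbf R_A-\mathbf R_A^2)$, we obtain

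$$\frac{\mathcal L}\rho\ge\sum_b\mathbf s_b^{\mathsf H}\mathbf R_{A_b}\mathbf s_b-\frac1\lambda\sum_n\mathbf z_n^{\mathsf H}(\mathbf Q_n-\mathrm{diag}\,a_n)\mathbf z_n .$$

Enlarge or shrink $A_b$ by a fixed rule to a set $\tilde A_b$ of size $\lfloor\eta N\rfloor$, and let $\mathbf D_b=\mathbf R_{\tilde A_b}-\mathbf R_{A_b}$. The right-hand side equals $\sum_b\mathrm{Tr}\,\mathbf R_{A_b}-\Xi-\Xi'$, where

$$\Xi=\sum_b\big(\mathrm{Tr}\,\mathbf R_{\tilde A_b}-\mathbf s_b^{\mathsf H}\mathbf R_{\tilde A_b}\mathbf s_b\big),$$

$$\Xi'=\sum_b\big(\mathbf s_b^{\mathsf H}\mathbf D_b\mathbf s_b-\mathrm{Tr}\,\mathbf D_b\big)+\frac1\lambda\sum_n\mathbf z_n^{\mathsf H}(\mathbf Q_n-\mathrm{diag}\,a_n)\mathbf z_n .$$

Lemma 4 and strong convexity give

$$\sum_b\mathrm{Tr}\,\mathbf R_{A_b}\ge KBr-\theta N\sum_b(\eta_b-\eta)+cN\sum_b(\eta_b-\eta)^2-o_\star .$$

Constraint (c) and (6) give

$$N\sum_b(\eta_b-\eta)\le-\ell_-\sum_n\mathrm{TV}(\sigma_n)-\delta\Delta\sum_nk_n+o_\star .$$

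For a small constant $c_0>0$, define

$$\mathcal T=\theta\ell_-\sum_n\mathrm{TV}(\sigma_n),\qquad\mathcal J=c_0\Big(N\sum_b(\eta_b-\eta)^2+\Delta\sum_nk_n\Big).$$

Then

$$KBr-\mathcal L/\rho\le\max_{\mathcal P^N}\{\Xi+\Xi'-\mathcal T-4\mathcal J\}+o_\star .\tag{10}$$

We bound the expected maximum in four steps, each of which uses one copy of $\mathcal J$. Let $\mu=L^{-0.8}$. As $\mu\Delta\ge L^{0.15}$, inequality (4) yields

$$\mu^{-1}\log\sum_{\mathcal P^N}e^{-\mu\mathcal J/2}\le o_\star .\tag{11}$$

By Jensen's inequality, any process $Y$ indexed by $\mathcal P^N$ therefore satisfies

$$\mu^{-1}\log\mathbb Ee^{\mu Y}\le\mathcal J/2+o_\star\ \text{ uniformly}\quad\Longrightarrow\quad\mathbb E\max\{Y-\mathcal J\}\le o_\star .\tag{12}$$

*Step 1: Removing $\Xi'$.* Let $q_0$ be the sum of $Q_{n,bb}$ over the pairs with $a_{n,b}=0$, and let $q_1$ be the sum of $1-Q_{n,bb}$ over the other pairs. Since $\mathbf Q_n^2\preceq\mathbf Q_n$, we have $\sum_n\mathrm{Tr}(\mathbf Q_n-\mathrm{diag}\,a_n)^2\le q_0+q_1$.

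For a fixed joint pattern, the entries of $\mathbf z_n$ are independent and centered, with variances in $[c,C]$. Hence $\mathbb E\,\Xi'\le Cq_0-cq_1$. The matrix of the quadratic form in $\Xi'$ has bounded norm. Also, $\mathbf D_b$ has norm at most one and rank at most $N|\eta_b-\eta|+1$. By (9),

$$\mu^{-1}\log\mathbb Ee^{\mu\Xi'}\le Cq_0-cq_1+C\mu\Big(q_0+q_1+N\sum_b|\eta_b-\eta|+B\Big).$$

This is at most $\mathcal J/2+o_\star$, by (5) and $C\mu|v|\le c_0v^2/2+O(\mu^2)$. Thus (12) applies to $\Xi'$.

*Step 2: Decoupling the antennas.* Let $X_{n,b}$ be i.i.d. standard real Gaussians, and set $W=\theta\sum_b\sum_{n\in\tilde A_b}X_{n,b}$. Apply Lemma 5 to $\Xi$ and $W$.

By Lemma 4, each expression in its last maximum has mean at most $o_N(N)$. There are at most $9^{NB/\Delta}$ of them. Each is a quadratic form of norm at most one in dimension $KB$, up to a constant. By (9), their expected maximum is at most $CNB/\sqrt\Delta+o_N(N)$. Since $\mu/\sqrt\Delta=o(1/L)$, Lemma 5 and (11) give

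$$\mathbb E\max\{\Xi-\mathcal T-3\mathcal J\}\le\mathbb E\max\{W-\mathcal T-2\mathcal J\}+o_\star .$$

*Step 3: Passing to the profiles.* Let $W'=\theta\sum_{n,b}\sigma_{n,b}X_{n,b}$ and

$$S=N\sum_b|\eta_b-\eta|+L^{1.1}\sum_nk_n+CNBL^{-2}+B.$$

By (5), the Gaussian variable $W-W'$ has variance at most $\theta^2S$. For every fixed $C$ we have $C\mu S\le\mathcal J/2+o_\star$. Thus (12) applies to $W-W'$.

*Step 4: Solving the scalar problem.* Let $u$ attain $\Gamma(\eta)$, and let $m=u/(4\ell_-)$. Then $\theta|m\sum_{n,b}(\sigma_{n,b}-\eta)|\le CS/L\le\mathcal J+o_\star$. By Lemma 3,

$$\mathbb E\max\{W'-\mathcal T-\mathcal J\}\le\theta NB\big(\Lambda(\ell_-,m)+m\eta\big)+o_\star=\theta NB\,\frac{\Gamma(\eta)}{4\ell_-}+o_\star .$$

Inserting the four steps into (10) and using (2), we arrive at

$$\liminf_{N\to\infty}\mathcal D_N^\star\ge\mathcal D_0(\eta)+\mathcal D_0'(\eta)\frac{\Gamma(\eta)}{4\ell_-}-o(1/L).$$

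The function $\mathcal D_0$ is smooth with $\mathcal D_0'(\eta)<0$, and $\delta$ is arbitrary. Proposition 1 follows. ∎

### D. Construction and Analysis of the Precoder

Let $l=\ell_+/(1-\gamma)$, and enlarge $C_1$ so that $C_1L>2(\tau(\pi)+\delta L)$. The precoder has four stages.

1. For each antenna, compute $g_{n,b}=\mathbf h_n^{\mathsf H}\mathbf s_b/\sqrt\alpha$. Find $\sigma_n\in\{0,1\}^B$ that maximizes $\sum_b\sigma_{n,b}(|g_{n,b}|^2-1-m)-l\,\mathrm{TV}(\sigma_n)$.
2. Connect antenna $n$ during the intervals $[b-\frac12,b+\frac12]$ with $\sigma_{n,b}=1$, and call the components of their union *runs*. Set $a_{n,b}=1$ if $b$ lies in a run of length at least $C_1L$, at distance at least $\tau(\xi_b)+\delta L$ from both ends. Otherwise set $a_{n,b}=0$.
3. Let $\mathbf c_b$ be the RZF vector for $\mathbf s_b$ on $A_b=\{n:a_{n,b}=1\}$ with regularizer $\lambda$, multiplied by a deterministic scale factor.
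4. Transmit $x_n=\sum_bc_{n,b}\varphi_{n,b}$, where $\varphi_{n,b}$ solves (8) on the run containing $b$. If more than $\eta N$ antennas would be connected in some symbol period, transmit nothing in this frame.

*Tuning $m$.* As $N\to\infty$, the empirical law of the vectors $(g_{n,b})_b$ tends to $\mathcal{CN}(\mathbf 0,\mathbf I_B)$. In this paragraph and the next we work under that law and drop the index $n$.

The maximizer $\sigma$ is almost surely unique, and its joint law with $g$ is cyclically invariant. Hence the convex function $\Lambda(l,\cdot)$ has derivative $-\mathbb E\sigma_b$. Choose $m$ to minimize $\Lambda(l,m)+m(\eta-L^{-2})$. Then $\mathbb E\sigma_b=\eta-L^{-2}$, so the exception in stage 4 has vanishing probability. It changes the distortion by $o_N(1)$ and can only lower power and leakage. We ignore it below.

Put $\varsigma=\mathbb E\,\mathrm{TV}(\sigma)/B$. Lemma 3 and convexity show that $lm$ is bounded and that

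$$\mathbb E\,\sigma_b(|g_b|^2-1)-l\varsigma=\frac{\Gamma(\eta)+o(1)}{4l}.\tag{13}$$

Moreover, $l\varsigma/2\le\Lambda(l/2,m)-\Lambda(l,m)\le C/l$. Hence $\varsigma=O(L^{-2})$.

*The discarded atoms.* Let $\eta_b=\mathbb Ea_b$ and $\kappa_b=\mathbb Ea_b|g_b|^2$. By optimality, a run that touches neither end of the frame has $\sum(|g_b|^2-1-m)\ge2l$. For a given interval shorter than $C_1L$, this has probability at most $e^{-cL}$. Short runs are thus negligible, as are the $O(L)$ atoms near the frame ends.

Each end of a long run discards $\ell_++O(d)$ atoms, and this set is determined by the position and side of the end. For each of these $O(B)$ sets, $\sum|g_b|^2$ deviates from the cardinality by more than $L^{3/4}$ with probability at most $e^{-c\sqrt L}$. Therefore

$$\frac1B\sum_b\eta_b=\eta-\ell_+\varsigma+o(1/L),\qquad\frac1B\sum_b(\kappa_b-\eta_b)=\mathbb E\,\sigma_1(|g_1|^2-1)+o(1/L).\tag{14}$$

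Away from the frame ends, $a_b\ne\sigma_b$ requires a switch within distance $C_1L$ of $b$. This has probability $O(L\varsigma)=O(1/L)$. With (13) and the exponential tail of $|g_b|^2$, we get

$$|\eta_b-\eta|+|\kappa_b-\eta|=O(L^{-1}\log L)\quad\text{for all but }O(L)\text{ indices }b.\tag{15}$$

*The RZF cost.* Write $[\mathbf s_1,\dots,\mathbf s_B]=\mathbf U\mathbf T$ in polar form, so that $\mathbf T/\sqrt K\to\mathbf I_B$. Decompose $\mathbf H=\mathbf U\mathbf F+\mathbf U_\perp\mathbf H'$. The selection depends only on $\mathbf F$ and the data, and $\mathbf H'$ is independent of both. By the Schur complement formula,

$$\mathbf U^{\mathsf H}\mathbf R_A\mathbf U=\big(\mathbf I_B+\mathbf F_A(\lambda\mathbf I+\mathbf H_A'^{\mathsf H}\mathbf H_A')^{-1}\mathbf F_A^{\mathsf H}\big)^{-1}.$$

Take $A=A_b$. Given $\mathbf F$ and the data, the inner inverse is bounded and unitarily invariant. By the Marchenko–Pastur law, its normalized trace tends to $(1/r(\eta_b)-1)/\eta_b$. The selection ignores phases, so $\mathbf F_A\mathbf F_A^{\mathsf H}$ tends to a diagonal matrix with $b$-th entry $\kappa_b$. Hence

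$$\frac1K\,\mathbb E\,\mathbf s_b^{\mathsf H}\mathbf R_{A_b}\mathbf s_b\to f(\eta_b,\kappa_b):=\Big[1+\frac{\kappa_b}{\eta_b}\Big(\frac1{r(\eta_b)}-1\Big)\Big]^{-1},$$

with $f(0,0)=1$. For the indices in (15), a Taylor expansion and (2) give

$$f(\eta_b,\kappa_b)=r-\frac\theta\alpha\big[\eta_b-\eta+(1-\gamma)(\kappa_b-\eta_b)\big]+o(1/L).$$

By (13) and (14), the bracket has average $(1-\gamma)^2\Gamma(\eta)/(4\ell_+)+o(1/L)$.

The same limit holds for every positive regularizer, and the cost is concave in it. The derivatives therefore converge too. By (2) and (15), the unscaled RZF vectors have limiting power $p+O(L^{-1}\log L)$. Choose the scale factor $1+O(L^{-1}\log L)$ that makes this power $p-L^{-2}$. Since RZF minimizes a quadratic cost, scaling changes the normalized cost by only $o(1/L)$. Thus

$$\lim_{N\to\infty}\frac1{KB}\,\mathbb E\sum_b\|\mathbf H\mathbf c_b-\sqrt\rho\,\mathbf s_b\|^2=\mathcal D_0(\eta)+\mathcal D_0'(\eta)(1-\gamma)^2\frac{\Gamma(\eta)}{4\ell_+}+o(1/L).\tag{16}$$

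*The synthesis error.* Multiplying one $\mathbf s_b$ by a phase multiplies $\mathbf c_b$ by that phase and changes no run and no pulse. All cross terms between different $b$ therefore have mean zero. In particular,

$$\mathbb E\sum_n\|x_n\|_\varepsilon^2\le\mathbb E\sum_{n,b}|c_{n,b}|^2\le pNB$$

for large $N$, which proves (a) and (b).

Let $E_{n,b}$ be the value of (8) for $\varphi_{n,b}$, with $E_{n,b}=0$ if $a_{n,b}=0$. Let $v_{n,b}=\mathbf h_n^{\mathsf H}(\mathbf H\mathbf c_b-\sqrt\rho\,\mathbf s_b)$. Expanding the square and using Bessel's inequality, the true distortion exceeds the one in (16) by at most

$$\frac1{KB}\sum_{n,b}\mathbb E\big[(2|v_{n,b}||c_{n,b}|+\|\mathbf H\|^2|c_{n,b}|^2)\,E_{n,b}\big].$$

For $n\in A_b$ we have $|c_{n,b}|\le C|\mathbf h_n^{\mathsf H}\mathbf R_{A_b\setminus n}\mathbf s_b|$ and $|v_{n,b}|\le C(|c_{n,b}|+|g_{n,b}|)$. The vector $\mathbf R_{A_b\setminus n}\mathbf s_b$ is independent of $\mathbf h_n$, so these bounds have bounded moments of every order.

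Summing Lemma 2 over the runs, the limiting average of $\mathbb EE_{n,b}$ is at most

$$C\sqrt L\log L\,(\varsigma+2/B)+CL^{-2}=O(L^{-3/2}\log L).$$

Since $E_{n,b}\le1$, Hölder's inequality bounds the excess by $C(L^{-3/2}\log L)^{0.9}=o(1/L)$. As $\delta$ is arbitrary, (16) proves Proposition 2. ∎

## V. Conclusion

For large power-limited Rayleigh downlinks with long frames, the best antenna saving under a leakage constraint $\varepsilon\downarrow0$ is of order $1/\log(1/\varepsilon)$. The lower bound on the distortion covers every block-wise extension of GLSE precoding in this model. A slowly switching precoder attains the optimal order, with a constant within the factor $(1+p/\rho)^2$ of the bound. The exact constant at fixed $p/\rho$ and the case of frequency-selective channels remain open.

## Appendix A: Proof of Lemma 1

For a cell $J$, let $J^+$ be the union of $J$ and its two neighbours.

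**Lemma 6:** Let $y\in L^2$ have spectrum in $[-\Omega,\Omega]$. Suppose that each cell $J$ of some family contains a set $Z_J$ of measure at least $\nu\Delta$. Then, for every $n\ge1$,

$$\sum_J\sup_{J^+}|y|^2\le(C/\nu)^{2n}\sum_J\int_{Z_J}|y|^2+(C\Delta/n)^{2n}\|y\|^2 .$$

**Proof:** On at least half of $Z_J$ we have $|y|^2\le2(\nu\Delta)^{-1}\int_{Z_J}|y|^2$. In this half choose $t_1<\dots<t_n$ with consecutive gaps at least $\nu\Delta/(4n)$, and interpolate $y$ at these points.

On $J^+$, the moduli of the Lagrange polynomials sum to at most $(24n/\nu)^{n-1}/(n-1)!\le(C/\nu)^{n-1}$. The remainder is at most $(3\Delta)^n\sup_{J^+}|y^{(n)}|/n!$. Finally, Sobolev's inequality and Plancherel's identity give $\sum_J\sup_{J^+}|y^{(n)}|^2\le C\Omega^{2n}\|y\|^2$. ∎

### 1) The pattern of a waveform

Classify the cells as follows.

- A cell of the frame is *off* if $x$ vanishes in it on a set of measure at least $\delta\Delta$.
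- Any other cell is *mixed* if it adjoins an off cell, or if it lies in the frame and $x$ vanishes in it on a set of measure at least $L^{-2}\Delta$.
- All remaining cells are *clear*.

The pattern is this classification, and $k$ is the number of mixed cells. A stretch without mixed cells is entirely off or entirely clear. The sum in (4) is thus at most $(1+2e^{-L^{0.1}})^{B/\Delta+2}$, which proves (4).

Let $\mathcal O$ be the union of the off cells, $\mathcal O^+$ its $\Delta$-neighbourhood, and $\mathcal Z$ the union of the off and mixed cells. Put $y=x-\mathsf Px$ and $h=(1-\delta)L/2$. On the zero set of $x$ we have $|y|=|\mathsf Px|$.

Apply Lemma 6 to the off cells with $\nu=\delta$ and $n=\lceil20L/\log L\rceil$. Its two factors are $e^{o(L)}$ and at most $e^{-L}$. Apply it again to the cells in which the zero set has measure at least $L^{-2}\Delta$, with $\nu=L^{-2}$ and $n$ a large constant multiple of $\Delta$. The factors are now $e^{o(L)}$ and at most $e^{-\Delta}$. Consequently,

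$$\sum_{J\text{ off}}\sup_{J^+}|y|^2\le e^{-2h}\|x\|_\varepsilon^2,\qquad\int_{\mathcal Z}|x|^2\le L^{-11}\|x\|_\varepsilon^2 .\tag{17}$$

### 2) A subharmonic majorant

Let $\Omega'=\Omega+\pi\delta$. Let $\mathcal F$ consist of the entire functions with $|f(z)|\le e^{\Omega'|\mathrm{Im}\,z|}$ everywhere and $|f|\le e^{-h}$ on $\mathcal O^+$. This family is locally bounded and contains the constant $e^{-h}$. Hence $v=\sup_{\mathcal F}\log|f|$ is continuous, subharmonic and at least $-h$.

If a real $t$ has distance at least $L$ from $\mathcal O^+$, then $v(t)=0$. Indeed, $\mathcal F$ then contains $\mathrm{sinc}^n(\Omega'(z-t)/(\pi n))$ with $n=\lceil h\rceil$.

Take the maximum of the real translates of $v$ by at most $\Delta/2$. Then average horizontally against a fixed smooth density rescaled to $[-\Delta/2,\Delta/2]$. The result $\tilde v$ is subharmonic and satisfies $v\le\tilde v\le\Omega'|\mathrm{Im}\,z|$. Its restriction $U$ to $\mathbb R$ has these properties:

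- $-h\le U\le0$, and $U=-h$ on $\mathcal O$;
- $U=0$ at distance at least $2L$ from $\mathcal O$;
- $|U^{(j)}|\le CL/\Delta^j$ for $j\le3$.

With the Poisson kernel $\mathcal K_Y$, define

$$V(t+iY)=(\mathcal K_{|Y|}*U)(t)+\Omega'|Y|,$$

$$\omega(t)=\partial_YV(t+i0^+)=\Omega'+\frac1\pi\,\mathrm{p.v.}\!\int\frac{U(s)-U(t)}{(s-t)^2}\,ds .$$

The maximum principle gives $V\ge\tilde v$, with equality on $\mathbb R$. The mean of $V$ over a circle of radius $R$ about a real $t$ is therefore at least $U(t)$. This mean equals $U(t)+2R\omega(t)/\pi+O(R^2)$, so $\omega\ge0$. The derivative bounds on $U$ give, for $Y\ge0$,

$$|U''|+|\omega'|\le CL^{-0.9},\qquad V(t\pm iY)\le U(t)+\omega(t)Y+CL^{-0.9}Y^2.\tag{18}$$

For a large constant $C_0$, the integral formula also shows that

$$U'=0\ \text{ and }\ \omega\ge\pi\quad\text{on }\mathcal O\text{ and at distance at least }C_0L\text{ from }\mathcal O.\tag{19}$$

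Let $M(t)=\sup_s|y(s)\,\mathrm{sinc}(\delta(s-t))|\,e^{h\mathbf 1_{\mathcal O^+}(s)}$. Unless $y=0$, the function $y(z)\,\mathrm{sinc}(\delta(z-t))/M(t)$ belongs to $\mathcal F$ by the Phragmén–Lindelöf theorem. Using $\mathrm{sinc}(i\delta Y)\ge1$ and summing over cells with (17), we get

$$|y(t+iY)|\le M(t)e^{V(t+iY)},\qquad\int M^2\le C\Delta\|x\|_\varepsilon^2 .\tag{20}$$

### 3) Unusable atoms

Let $t_b$ be the left end of the slot of $b$, and let $w_b(t)=\exp\{-(t-t_b)^2/L^{1.2}\}$. Set $a_b=0$ in the three cases below, and define a test function $\phi_b$ by the first case that applies. Otherwise set $a_b=1$.

1. If $b\in\mathcal Z$, let $\phi_b=\mathbf 1_{\mathcal Z}\psi_b$.
2. If $|U'(t_b)|\ge L^{-0.1}$, let $\phi_b=w_b\psi_b$.
3. If $|\xi_b|\ge\omega(t_b)+2L^{-0.1}$, let $\phi_b$ be $w_b$ times the projection of $\psi_b$ onto $|\xi|\ge\omega(t_b)+L^{-0.1}$.

In cases 2 and 3 we claim that, at all frequencies of $\phi_b/w_b$,

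$$|\widehat{yw_b}(\xi)|\le Ce^{-L^{0.1}}\int M\sqrt{w_b}.\tag{21}$$

In case 2, (18) gives $|U'(t)|\ge L^{-0.1}/2$ for $|t-t_b|\le L^{0.7}$. Since $U\le0$ everywhere, $U(t)\le-U'(t)^2/(2\|U''\|_\infty)\le-cL^{0.7}$ at these points. Elsewhere $\sqrt{w_b}\le e^{-L^{0.2}/2}$. Thus (20) yields (21).

In case 3, shift the Fourier integral to the line $\mathrm{Im}\,z=-L^{0.2}\,\mathrm{sign}\,\xi$. By (18) and (20), the integrand is at most $CM(t)w_b(t)\exp\{-L^{0.1}+CL^{-0.7}|t-t_b|\}$. This again gives (21).

Now square (21) and sum over $b$. In the same two cases, $\sum_b|\langle\mathsf Px,\phi_b\rangle|^2\le\sum_b\|w_b\mathsf Px\|^2\le CL^{0.6}\|\mathsf Px\|^2$. Case 1 is covered by (17) and Bessel's inequality. Altogether,

$$\sum_{a_b=0}|\langle x,\phi_b\rangle|^2\le L^{-10}\|x\|_\varepsilon^2 .\tag{22}$$

The functions $\phi_b$ depend only on the pattern. Define $\mathbf Q$ by

$$\mathbf z^{\mathsf H}\mathbf Q\mathbf z=\sup_{f\in L^2}\Big\{2\,\mathrm{Re}\sum_b\bar z_b\langle f,\psi_b\rangle-\|f\|^2-L^8\sum_{a_b=0}|\langle f,\phi_b\rangle|^2\Big\}.$$

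Then $\mathbf 0\preceq\mathbf Q\preceq\mathbf I$, and (22) implies (7). When $a_b=0$, splitting $\psi_b=(\psi_b-\phi_b)+\phi_b$ shows that $Q_{bb}\le\|\psi_b-\phi_b\|^2+L^{-8}$.

The set $\mathcal Z$ is a union of slots with at most $2k$ boundary points. The errors in case 1 therefore sum to

$$\sum_{j\in\mathcal Z\cap[B]}\int_{\mathcal Z^c}\mathrm{sinc}^2(t-j)\,dt\le Ck\log L+CBL^{-2}.$$

By (19), cases 2 and 3 occur for at most $CLk$ further atoms. By (3), each has $\|\psi_b-\phi_b\|^2\le Cd/L^{0.6}+CL^{0.1}/d\le CL^{-0.1}$. Since $L^{0.9}=o(\Delta)$, the first part of (5) follows.

### 4) Counting the unusable atoms

Let $\Psi$ be the Poisson extension of $u\mapsto\max\{-1,\min\{1,u/\pi\}\}$. For $\mathrm{Re}\,w\ge0$, put $\Phi(w)=1-\Psi(\mathrm{Re}\,w+i|\mathrm{Im}\,w|)$. Then $0\le\Phi\le1$, $\Phi(u)=(1-u/\pi)_+$ for $u\ge0$, and

$$\frac{\partial\Phi}{\partial\,\mathrm{Im}\,w}=\frac1{\pi^2}\log\Big|\frac{w+\pi}{w-\pi}\Big|\ge0\qquad(\mathrm{Im}\,w>0).\tag{23}$$

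The function $\Phi$ is harmonic off the real axis. It dominates the convex function $\Phi(\mathrm{Re}\,w)$ and agrees with it on the axis. Hence $\Phi$ is subharmonic in the right half-plane.

The function $\zeta=\partial_YV+i\,\partial_tV$ is holomorphic in the upper half-plane, with continuous boundary values $\omega+iU'$. Its real part $\mathcal K_Y*\omega$ is positive. Thus $\Phi\circ\zeta$ is bounded and subharmonic, and it lies below the Poisson extension of its boundary values.

Let $Y_0=L^{1.05}$ and $\sigma_b=1+(\mathcal K_{Y_0}*U)(b)/h$. We have $|\zeta(t+iY_0)-\Omega'|\le Ch/Y_0=o(1)$. Integrating over $t$ and using (23) near $w=\Omega'$, we find

$$\mathcal I:=\int\Phi(\zeta(t))\,dt\ge\int\Phi(\zeta(t+iY_0))\,dt\ge\frac{(1-o(1))h}{\pi^2}\log\Big(1+\frac2{\beta+\delta}\Big)\big(\mathrm{TV}(\sigma)-1\big).\tag{24}$$

Let $n_0$ be the number of $b\in[B]$ in clear cells with $a_b=0$. Consider a slot of such a cell. If case 2 holds, all $d$ of its atoms are counted. Otherwise case 3 counts at least $d(1-\omega(t_b)/\pi)_+-CdL^{-0.1}$ atoms. By (18) and (23), the count is in either event at least $\int_{\text{slot}}\Phi\circ\zeta-CdL^{-0.1}\log L$.

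By (19), $\Phi\circ\zeta$ vanishes on $\mathcal O$ and outside $CLk/d$ slots. The mixed cells contribute at most $\Delta k$ to $\mathcal I$, and the exterior of the frame contributes at most $CL$. Hence

$$n_0\ge\mathcal I-\Delta k-o(\Delta)k-CL .$$

Since $n_0\ge0$, this remains true after multiplying the right-hand side by $1-3\delta$. The definition of the cells gives

$$T(x)\ge\sum_ba_b+n_0+(1-\delta)\Delta k-CBL^{-2}.$$

These two inequalities and (24) prove (6).

Finally, let $R$ be the distance from $b$ to the mixed cells. If $R\ge CL$, then $1+U/h$ equals $a_b$ within distance $R/2$ of $b$, so $|a_b-\sigma_b|\le CY_0/R$. Summing over $b$, separately for $R\le L^4$ and $R>L^4$, proves the second part of (5). ∎

## Appendix B: Proof of Lemma 2

Let $I=[t_1,t_2]$. By time reversal, assume that $R=b-t_1$. We use the classical minimum-phase filter

$$F(\xi)=\exp\Big\{-\frac{ih_1}\pi\,\mathrm{Log}\,\frac{\Omega_1+\xi}{\Omega_1-\xi}\Big\}.$$

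It is analytic and bounded by one in the lower half-plane, so it is causal. For $|\xi|>\Omega_1$ its modulus is $e^{-h_1}$. For $|\xi|<\Omega_1$ it equals $e^{-i\Theta}$ with $\Theta'=\tau$.

Regard $F$ as a Fourier multiplier, and put $f_1=F\mathbf 1_{[t_1,\infty)}F^*\psi_b$. This function vanishes before $t_1$, and its part on $|\xi|>\Omega_1$ has norm at most $e^{-h_1}$. Since $FF^*\psi_b=\psi_b$,

$$\|f_1-\psi_b\|^2\le\int_{t<-R'}|u|^2,\qquad u=(F^*\psi_b)(\cdot+b-\tau(\xi_b)),\quad R'=R-\tau(\xi_b).$$

Here $R'\ge\max\{\delta L,cR\}$. The transform $\hat u$ is that of $\psi_b(\cdot+b)$ times a phase factor. The derivative of the phase is $\tau(\xi)-\tau(\xi_b)$, whose modulus near the signal band is at most $CL\big||\xi|-|\xi_b|\big|$. For $0<s\le2/R'$, the two bounds in (3) therefore give

$$\|\hat u(\cdot+s)-\hat u\|^2\le Cds+CL^2s^2(1/d+s^2)\le C\sqrt L\,s .$$

The average of $|e^{-ist}-1|^2$ over these $s$ is at least one when $|t|\ge R'$. By Plancherel's identity, $\|f_1-\psi_b\|^2\le C\sqrt L/R$.

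It remains to cut off at $t_2$. Let $n=\lceil L\rceil$. Let $\chi$ be the indicator of $I-C_1L/8$, convolved $n$ times with the centered uniform density of width $C_1L/(4n)$. Then $\chi=1$ on $[t_1,t_2-C_1L/4]$ and $\chi=0$ after $t_2$. Moreover,

$$|\hat\chi(\xi)|\le\frac2{|\xi|}\Big(\frac{8n}{C_1L|\xi|}\Big)^n,$$

so $\int_{|\xi|>\pi\delta}|\hat\chi|\le e^{-L}$ for large $C_1$.

The function $f=\chi f_1$ is supported on $I$, and $\|\mathsf Pf\|\le e^{-h_1}+e^{-L}$. Hence $\varepsilon^{-1}\|\mathsf Pf\|^2\le L^{-2}$. Also $\|f-\psi_b\|\le\|f_1-\psi_b\|+\|(1-\chi)\psi_b\|$. Since $\chi=1$ within distance $R/2$ of $b$, the first bound in (3) completes the proof. ∎

## Appendix C: Proof of Lemma 3

The objective at $\sigma$ is the average of its values at the level sets of $\sigma$, so a binary maximizer exists.

Let $m=u/(4l)$ and $S_0=0$. Obtain $S_b$ by clipping $S_{b-1}+X_b-m$ to $[0,2l]$. Let $U_b^+$ and $U_b^-$ be the amounts clipped at the top and at the bottom. Summation by parts gives

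$$\sum_b\sigma_b(X_b-m)=\sum_b\sigma_b(U_b^+-U_b^-)+\sum_{b<B}(\sigma_b-\sigma_{b+1})(S_b-l)+O(l).$$

This is at most $\sum_bU_b^++l\,\mathrm{TV}(\sigma)+O(l)$. Equality holds, up to $O(l)$, if $\sigma_b=1$ exactly when the first clipping at or after time $b$ is at the top. Hence $B\Lambda=\mathbb E\sum_bU_b^++O(l)$.

Choose $f$ with $f'(s)=(e^{2ms}-1)/(e^u-1)$, interpreted by continuity at $u=0$. Then $f'(0)=0$, $f'(2l)=1$, and $f''/2-mf'=v:=u/(4l(e^u-1))$. Taylor's theorem gives

$$\mathbb Ef(s+X_b-m)=f(s)+v+O(l^{-2})\qquad(0\le s\le2l).$$

With $U_b=U_b^++U_b^-$, it also gives

$$f(S_{b-1}+X_b-m)=f(S_b)+U_b^++O\big(U_b^2e^{2|m|U_b}/l\big).$$

Since $U_b\le|X_b-m|$, the last error has mean $O(l^{-1/2}\mathbb EU_b+l^{-2})$. Moreover, $\mathbb E\sum_bU_b^-=\mathbb E\sum_bU_b^++mB+O(l)$. Summing over $b$ yields $\mathbb E\sum_bU_b^+=vB+o(B/l)$. ∎

## Appendix D: Proofs of Lemmas 4 and 5

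**Proof of Lemma 4:** As functions of the standard Gaussian entries of $\sqrt N\,\mathbf H$, both $\mathrm{Tr}\,\mathbf R_A$ and $\mathrm{Tr}\,\mathbf R_A\mathbf R_{A'}$ are $C$-Lipschitz. A deviation of $N^{3/4}$ from the mean has probability at most $2e^{-cN^{3/2}}$. A union bound over the $4^N$ pairs reduces the lemma to expectations. The first claim is then the Marchenko–Pastur law.

For the second claim, let $q=|A\cap A'|/|A|$ and $T=\mathbb E\,\mathrm{Tr}\,\mathbf R_A\mathbf R_{A'}$. We have

$$\mathrm{Tr}\,\mathbf R_{A'}=\mathrm{Tr}\,\mathbf R_A\mathbf R_{A'}+\lambda^{-1}\sum_{n\in A}\mathbf h_n^{\mathsf H}\mathbf R_{A'}\mathbf R_A\mathbf h_n .$$

Remove $\mathbf h_n$ from the resolvents by the Sherman–Morrison formula. Each removal contributes a factor that tends in mean square to $s=\lambda/(\lambda+\alpha r)$. The remaining quadratic form has mean $T/N+o_N(1)$. Therefore

$$Kr=T\big[1+\tfrac\eta\lambda\big((1-q)s+qs^2\big)\big]+o_N(N).$$

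By (2) and the definition of $\lambda$, this means $T=Kr^2/(1-\gamma q)+o_N(N)$. Convexity in $q$ gives

$$\mathbb E\,\mathrm{Tr}(\mathbf R_A-\mathbf R_{A'})^2\le\frac{2Kr^2\gamma(1-q)}{(1-\gamma)^2}+o_N(N)=\theta^2|A\triangle A'|+o_N(N).\qquad∎$$

**Proof of Lemma 5:** For smooth $\phi$ with bounded derivatives, Gaussian integration by parts gives

$$\mathbb E[\Xi_j\phi(\Xi)]=\sum_{j'}\mathbb E\big[\mathrm{Re}(\mathbf s^{\mathsf H}\mathbf M_j\mathbf M_{j'}\mathbf s)\,\partial_{j'}\phi(\Xi)\big].$$

Take $W$ independent of $\mathbf s$. The numbers $p_j=\partial_jF$ form a probability vector, and $\partial_j\partial_{j'}F=\mu(p_j\mathbf 1_{j=j'}-p_jp_{j'})$. Hence

$$\frac d{dt}\,\mathbb EF\big(\sqrt t\,\Xi+\sqrt{1-t}\,W\big)=\frac\mu4\,\mathbb E\sum_{j,j'}p_jp_{j'}\big\{\|(\mathbf M_j-\mathbf M_{j'})\mathbf s\|^2-\mathbb E(W_j-W_{j'})^2\big\}.$$

Bound the weighted sum by the maximum and integrate over $t\in[0,1]$. ∎

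## References

[1] A. Bereyhi, M. A. Sedaghat, R. R. Müller and G. Fischer, "GLSE precoders for massive MIMO systems: Analysis and applications," arXiv:1808.01880, 2018.

[2] X. Ma, A. Kammoun, M.-S. Alouini and T. Y. Al-Naffouri, "Performance analysis of joint antenna selection and precoding methods in multi-user massive MISO," arXiv:2409.04924, 2024.

[3] K. Ishibashi and S. Sugiura, "Effects of antenna switching on band-limited spatial modulation," *IEEE Wireless Commun. Lett.*, vol. 3, 2014.

[4] B. Gäde, A. Bereyhi, S. Asaad and R. R. Müller, "A fair comparison between spatial modulation and antenna selection in massive MIMO systems," arXiv:1904.01922, 2019.

[5] H. J. Landau and H. Widom, "Eigenvalue distribution of time and frequency limiting," *J. Math. Anal. Appl.*, vol. 77, 1980.

[6] O. Kovrijkine, "Some results related to the Logvinenko–Sereda theorem," *Proc. Amer. Math. Soc.*, vol. 129, 2001.

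[7] P. Koosis, *The Logarithmic Integral*, vols. I and II. Cambridge University Press, 1988 and 1992.

[8] R. M. Łochowski and P. Miłoś, "On truncated variation, upward truncated variation and downward truncated variation for diffusions," *Stochastic Process. Appl.*, vol. 123, 2013.

[9] J.-H. Du, P. Patil and A. K. Kuchibhotla, "Subsample ridge ensembles: Equivalences and generalized cross-validation," in *Proc. ICML*, 2023.

[10] S. Chatterjee, "An error bound in the Sudakov–Fernique inequality," arXiv preprint, 2005.

[11] I. Nourdin, G. Peccati and F. G. Viens, "Comparison inequalities on Wiener space," *Stochastic Process. Appl.*, vol. 124, 2014.
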